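\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\disp}{\operatorname{disp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Symmetry Certification in Gapped Ground States:\\
Exact Continuous Symmetry from Approximate Local Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite measurements can show that a many-body state is nearly invariant on small regions, yet a fixed local error can make a large state almost orthogonal to its transform. We prove that an exact symmetry nevertheless lies behind such data. The result covers gapped ground states of finite-range spin Hamiltonians in any dimension, and compact connected Lie groups with finite-range generators. Suppose the gap is $\Delta$, and the generators change expectations on every ball of radius of order $\Delta^{-1}\log(1/\tau)$ at rate at most $\tau$, where $\tau$ is below a fixed power of $\Delta$. Then a quasi-local automorphism makes the state exactly invariant. It moves single-site observables by at most $\tau$ times a polynomial in that radius. No constant depends on the system size, and neither a gapped path nor a nearby symmetric Hamiltonian is assumed. For on-site actions, all corrections obeying our bounds give the same symmetric phase. Under translation invariance it suffices to test one fixed ball. Given the gap, one copy of a large torus, measured site by site, then certifies an on-site group whose generators were not known in advance. Connectedness is necessary: for every disconnected compact Lie group, the statement fails in two dimensions.
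\end{abstract}

\section{Introduction}

A learning model imposes a symmetry exactly, whereas measurements support it only up to a tolerance and only on the probes that were measured. Chen \cite{Chen} identifies the transformations invisible to an invariant probe span and bounds the cost of detecting them. That work leaves three steps open. Approximate acceptance does not give exact invariance. Invisibility to local probes does not give many-body invariance. A noisy tangent subspace need not integrate to a group with a certified action.

The difficulty is the system size. Tilt each of $n$ spins by a small angle $\theta$ from the $z$ axis. Every small marginal is nearly invariant under rotations about that axis, but the state has overlap $\cos^n\theta$ with its half-turn. Arguments based on global fidelity therefore need a precision that improves with $n$. In this example a small local rotation restores the symmetry. We ask whether such a repair exists for an arbitrary gapped ground state, with a tolerance independent of $n$.

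For connected groups it does. Let $\omega$ be a ground state with gap $\Delta$ of a finite-range spin Hamiltonian. Let a compact connected Lie group act through finite-range generators, and put $\ell=\Delta^{-1}\log(1/\tau)$. Theorem~\ref{thm:main} assumes that the first-order response of all observables on balls of radius $C\ell$ is at most $\tau\le\Delta^{C'}$. It produces a quasi-local automorphism $\beta$ such that
\[
\omega\circ\beta\ \text{is exactly invariant},\qquad
\|\beta(O)-O\|\le \ell^{2C}\tau\,|\operatorname{supp}O|\,\|O\|.
\]
The corrected state has an invariant quasi-local Hamiltonian with the same gap bound. The action may be entangling, and the state may be topologically ordered.

The main step shows that an extensive generator which barely moves a gapped state can be replaced by a generator whose terms have small operator norm. The bound is linear in the response. The group average of the state then agrees, to second order, with a small unitary deformation of it. A Newton iteration over growing length scales removes the remaining error.

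Three further results complete the picture. For on-site actions, the symmetric phase of the corrected state does not depend on the correction (Theorem~\ref{thm:unique}). For translation-invariant gapped states, sufficiently small eigenvalues of a measured on-site Lie covariance certify a group with an exact dressed action (Corollary~\ref{cor:measure}). For disconnected groups, arbitrarily accurate invariance on a fixed ball does not force a correspondingly small correction (Theorem~\ref{thm:disconnected}).

\subsection*{Related work}

State hidden subgroup algorithms learn exact symmetries under a promise on global overlaps \cite{BGW,HEC,HS}. Yan shows that two-point correlations determine exact strong symmetry under a connected on-site group \cite{Yan}. Chubb and Flammia round an approximate symmetry of a gapped Hamiltonian to a symmetry of its ground space, assuming a small global commutator \cite{CF}. Our hypothesis allows a fixed error at every site.

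Quasi-adiabatic continuation gives an exact dressed symmetry when a uniformly gapped path to a symmetric Hamiltonian is supplied \cite{HW,BMNS}. Stability theorems supply such paths near frustration-free models with local topological order \cite{BHM,MZ}. Without those assumptions, normal-form methods for perturbed Hamiltonians leave a very small but nonzero remainder \cite{ADHH,YL}. We start from one gapped Hamiltonian, which need not be close to a symmetric one, and obtain zero remainder.

Several ingredients are established. Filtering local terms so that they preserve the ground state is due to Kitaev \cite{Kitaev06}. The corresponding decomposition of an exact charge appears in \cite{BBDF} and in the work of Kapustin and Sopenko \cite{KS}, which is closest to our Section~\ref{sec:generator}. Lemma~\ref{lem:transitive} is a local, quantitative form of Kadison transitivity \cite{Kadison}. It combines the filter proof of clustering \cite{HK} with Uhlmann's theorem \cite{Uhlmann}. Iterated group averaging goes back to \cite{GKR}.

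\section{Setting and the size of a correction}

Let $\Lambda$ be a finite or countable metric space whose closed balls satisfy $|\Lambda_{x,s}|\le\kappa s^D$ for $s\ge1$. Each site carries a finite-dimensional Hilbert space. Write $\A_{x,s}$ for the operators on $\Lambda_{x,s}$, and $E_{x,s}$ for the normalized partial trace onto them. Thus $\|b-E_{x,s}b\|\le2\dist(b,\A_{x,s})$.

An \emph{interaction} is a family $B=(b_x)$ of Hermitian operators, acting by $\ad_B O=[B,O]=\sum_x[b_x,O]$. It has \emph{range} $r$ if $b_x\in\A_{x,r}$, and its \emph{strength} is $\sup_x\|b_x\|$. Maps act on interactions term by term.

The Hamiltonian $H=(h_x)$ has range $R\ge1$ and strength at most one. The state $\omega$ is a \emph{ground state with gap} $\Delta\in(0,1/2]$, meaning that
\begin{equation}
\omega(a^\dagger[H,a])\ge\Delta\bigl(\omega(a^\dagger a)-|\omega(a)|^2\bigr)
\quad\text{for all local }a.
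\label{eq:gap}
\end{equation}
On a finite lattice, this says that the ground state is unique and the spectral gap is at least $\Delta$. In general, the GNS representation is irreducible, and its Hamiltonian $\widehat H$ and cyclic vector $\Omega$ satisfy $\widehat Ha\Omega=[H,a]\Omega$ and $\widehat H\ge\Delta(1-|\Omega\rangle\langle\Omega|)$ \cite{BR,Tasaki}.

Except in Section~\ref{sec:example}, $G$ is a compact connected Lie group. Its Lie algebra carries a norm whose unit ball exponentiates onto $G$. The group acts by automorphisms $\alpha_g$ with
\[
\alpha_{\exp X}=e^{i\ad_{Q_X}},
\]
where the interaction $Q_X$ is linear in $X$, has range $R$, and has strength at most $J|X|$. The action is \emph{on-site} if its generators have single-site terms. Constants depend only on $\kappa,D,R,J$ and $\dim G$, unless stated otherwise.

\begin{definition}[Response and displacement]
For a state $\nu$ and an interaction $B$, set
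\[
a_s(\nu;B)=\sup\bigl\{|\nu([B,O])|:x\in\Lambda,\ O\in\A_{x,s},\ \|O\|\le1\bigr\},
\qquad a_s(\nu)=\sup_{|X|\le1}a_s(\nu;Q_X).
\]
The displacement $\disp(\beta)$ of an automorphism is the least $d$ such that $\|\beta O-O\|\le d\,|Z|\,\|O\|$ whenever $O$ is supported in a finite set $Z$.
\end{definition}

The response is a uniform version of the first-order signal whose squares form the Lie covariance of \cite{Chen}. Our corrections have the following form.

\begin{definition}[Dressing]
For $C\ge2$, put $\ell_k=C^k\ell$ and $\tau_k=\tau^{(3/2)^k}$. A \emph{$(C,\ell,\tau)$-dressing} is a pointwise limit
\[
\beta=\lim_{k\to\infty}\beta_k,\qquad
\beta_k=e^{i\ad_{A_0}}\circ\cdots\circ e^{i\ad_{A_{k-1}}},
\]
where $A_k$ has range $\ell_{k+1}$ and strength at most $\ell_k^C\tau_k$.
\end{definition}

We take $\ell=\Delta^{-1}\log(1/\tau)$ and $\tau\le\Delta^{C'}$. For any fixed $C$ and $p$, a large enough $C'$ gives
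\begin{equation}
\ell\ge p,\qquad \ell_k^p\le\tau_k^{-1/4}\ \text{ for all }k,\qquad \sum_k\tau_k^{1/4}\le1,
\label{eq:small}
\end{equation}
because $\log\ell_k=k\log C+\log(1/\Delta)+\log\log(1/\tau)$. The same holds for the parameters $(C,\ell,\tau^{1/2})$. Whenever we use \eqref{eq:small}, $p$ is large compared with the constants already chosen, and $C'$ is chosen last. Running $2^{k+1}A_k$ for time $2^{-k-1}$ realizes a dressing as a unit-time evolution with stretched-exponentially decaying interactions.

We use the Lieb--Robinson bound in the following form. Let $\beta$ be generated by a piecewise constant interaction of range $r(t)\ge1$ and strength $\sigma(t)$. For $\mu,u>0$, $s\ge1$ and $O\in\A_{x,s}$,
\begin{equation}
\|(1-E_{x,s+u})\beta^{\pm1}O\|
\le2\kappa s^D\|O\|\exp\Bigl(2\kappa^2\!\int r^{2D}\sigma e^{2\mu r}\,dt-\mu u\Bigr).
\label{eq:LR}
\end{equation}
This is the commutator bound of \cite{HK}, averaged over unitaries outside the ball. Its proof applies equally to time-dependent interactions; see \cite{NSY}.

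\begin{lemma}[Locality of dressings]
\label{lem:dressing}
Under \eqref{eq:small}, the limit $\beta$ exists, is an automorphism, and has $\disp(\beta)\le\ell^{C+D+1}\tau$. For $O\in\A_{x,s}$ with $\|O\|\le1$, and all $k\ge0$ and $j\ge1$,
\begin{align}
\|(1-E_{x,s+6j\ell_k})\beta_k^{\pm1}O\|&\le15\kappa s^D\tau_k^{\,j},\label{eq:finite}\\
\dist(\beta^{\pm1}O,\A_{x,s+6\ell_k})&\le16\kappa s^D\tau_k^{1/2}.\label{eq:infinite}
\end{align}
\end{lemma}

\begin{proof}
Take $\mu=\log(1/\tau_k)/(6\ell_k)$ in \eqref{eq:LR}. For $i<k$ we have $e^{2\mu\ell_{i+1}}\le\tau_i^{-1/2}$. By \eqref{eq:small}, the first term in the exponent is at most $2\sum_i\tau_i^{1/4}\le2$. This proves \eqref{eq:finite}.

The $i$th factor and its inverse have displacement at most $2\kappa\ell_{i+1}^D\ell_i^C\tau_i$. Displacement is subadditive under composition, since automorphisms are isometries. Summation gives the bound on $\disp(\beta)$. It also shows that the factors with $i\ge k$ together move a contraction in $\A_{x,s+6\ell_k}$ by at most $\kappa s^D\tau_k^{1/2}$. Apply this to $O$ and to $E_{x,s+6\ell_k}\beta_k^{-1}O$. Together with \eqref{eq:finite}, it shows that $\beta_kO$ and $\beta_k^{-1}O$ are Cauchy sequences, and it gives \eqref{eq:infinite}.
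\end{proof}

\section{Small generators from small responses}
\label{sec:generator}

In this section $(\ell,\eps)$ is any \emph{scale}, by which we mean a pair with $0<\eps\le1/4$ and $\ell\ge\Delta^{-1}\log(1/\eps)$. In particular $\ell\ge2$, so constants can be absorbed into powers of $\ell$.

\subsection{Locality at a fixed resolution}

For $s\ge\ell$, call an operator $b$ \emph{$C$-localized at $(x,s)$} if
\[
\|b\|\le s^C,\qquad \dist\bigl(b,\A_{x,(2j)^Cs}\bigr)\le s^C\eps^j\quad(j=1,2,\ldots).
\]
An interaction is \emph{$C$-tame} if each $b_x$ is $C$-localized at $(x,\ell)$. A linear map is \emph{$C$-tame} if, for all $x$ and $s\ge\ell$, it sends the unit ball of $\A_{x,s}$ to operators that are $C$-localized at $(x,s)$.

We omit $C$ when it is bounded in terms of the structural constants and the constants in the hypotheses. It never depends on $\ell,\eps,s,x$ or $\Delta$. We write $u\lesssim v$ for $|u|\le s^Cv$, where $s$ is the radius of the observable under discussion, and $s=\ell$ if there is none. We write $u\approx v$ for $u-v\lesssim\eps^2$, using the norm for vectors.

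Sums, products and adjoints of localized operators are localized. These operators lie in the Fr\'echet algebra of observables whose tails decay faster than every power \cite{KS}. The maps used below are continuous on that algebra, and the series converge absolutely in it. They may therefore be manipulated term by term.

\begin{lemma}[Locality calculus]
\label{lem:calculus}
\leavevmode
\begin{enumerate}
\item[(a)] Tame maps preserve localization at $(x,s)$. Hence compositions of tame maps are tame.
\item[(b)] Fix an integer $m\ge1$. If $b$ is localized at $(x,s)$, then $\eps^{-m}(b-E_{x,Cs}b)$ is localized at $(x,s)$ for a suitable $C$.
\item[(c)] If $B$ is tame, so is $\ad_B$. If moreover a state $\nu$ has $\nu(b_x^2)\le\eta^2$ for all $x$, then $\nu([B,O])\lesssim\eta+\eps^2$ for every localized $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b$ be $C_0$-localized and let the map be $C_1$-tame. Put $s_i=(2i+2)^{C_0}s$. Telescoping the partial traces gives $b=\sum_{i\ge0}b_i$ with $b_i\in\A_{x,s_i}$ and $\|b_i\|\le2s^{C_0}\eps^i$. Given $j$, discard the images of the terms with $i\ge2j$. Approximate each remaining image within radius $(2j)^{C_1}s_i\le(2j)^{C_1+2C_0}s$. The total error is at most
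\[
2s^{C_0}\eps^j\sum_i s_i^{C_1}\eps^{i/2}\lesssim\eps^j.
\]
The same series bounds the norm of the image.

(b) Truncate at radius $(2m)^{C_0}s$, and use the definition at levels $m$ and $j+m$.

(c) Let $B$ be $C_0$-tame, put $r_i=(2i)^{C_0}\ell$, and let $O\in\A_{y,s}$ be a contraction. If $x$ is farther than $s+r_i$ from $y$, then $\|[b_x,O]\|\le2\ell^{C_0}\eps^i$. The sites beyond distance $s+r_{2j}$ therefore contribute at most
\[
\sum_{i\ge2j}2\kappa(s+r_{i+1})^D\ell^{C_0}\eps^i\lesssim\eps^j.
\]
At the other sites, approximate $b_x$ within radius $r_{2j}$. This costs a further error $\lesssim\eps^j$ and leaves an operator in $\A_{y,s+2r_{2j}}$. The case $j=1$ also bounds the norm, so $\ad_B$ is tame. For the last claim, take $j=2$ and use $|\nu([b_x,O])|\le2\eta$ at the near sites. Parts (a) and (b) extend the estimate to localized $O$.
\end{proof}

\subsection{Spectral filters and local transitivity}

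Let $\nu=\omega\circ\beta$, where $\beta$ is an automorphism and $\beta^{\pm1}$ are tame. Then $\nu$ is a ground state with gap $\Delta$ of the tame interaction $\beta^{-1}H$. For the rest of this section $H=(h_x)$ denotes that interaction, and operators act in the GNS space of $\nu$.

Put $w=4\Delta^{-2}\log(1/\eps)\le4\ell^2$. For $0\le u\le w$, let $\Phi_u$ be the average of $e^{it\ad_H}$ over a centered Gaussian time $t$ of variance $2u$. These maps are uniformly tame. Indeed, the event $|t|>4j\ell$ has probability at most $2\eps^j$. For shorter times, \eqref{eq:LR} with $\mu=1$ localizes the original dynamics within an extra distance $Cj\ell$, up to an error $\lesssim\eps^j$. Conjugation by $\beta$ preserves tameness.

Define the tame maps
\[
\Phi=\Phi_w,\qquad
\Psi=\ad_H\int_0^w\Phi_u\,du,\qquad
S=\ad_H\int_0^w\frac{\Phi_u}{\sqrt{\pi u}}\,du,
\]
and set $a^+=\tfrac12(a-\nu(a)+Sa)$. The heat equation gives $\mathrm{id}=\Phi+\ad_H\Psi$. Also $(\Psi a)^\dagger=-\Psi(a^\dagger)$ and $(Sa)^\dagger=-S(a^\dagger)$.

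On the vector $a\Omega$, the three maps act as $e^{-w\widehat H^2}$, $(1-e^{-w\widehat H^2})/\widehat H$ and $\operatorname{erf}(\sqrt w\widehat H)$. Since $e^{-w\Delta^2}=\eps^4$ and $1-\operatorname{erf}y\le e^{-y^2}$ for $y\ge0$, we obtain
\begin{equation}
\|(\Phi a-\nu(a))\Omega\|,\quad
\|(a^+-a+\nu(a))\Omega\|,\quad
\|(a^+)^\dagger\Omega\|\ \le\ \eps^4\|a\|,
\label{eq:filters}
\end{equation}
and $\|\Psi(a)\Omega\|\le\Delta^{-1}\|a\Omega\|$.

\begin{lemma}[Local transitivity]
\label{lem:transitive}
Let $b$ be localized at $(x,\ell)$ and put $m=\|b\Omega\|$. There is a unitary $V\in\A_{x,C\ell}$ with $b\Omega\approx mV\Omega$. If $b$ is Hermitian, there is a Hermitian $k\in\A_{x,C\ell}$ with $\|k\|\lesssim m$ and $k\Omega\approx b\Omega$.
\end{lemma}

\begin{proof}
For the first claim, Lemma~\ref{lem:calculus}(b) lets us assume that $b$ is supported in a ball of radius $O(\ell)$ about $x$. Put $a=b^\dagger b$. Choose a ball $Z=\Lambda_{x,C\ell}$ containing that support, and an operator $c$ on $Z$ with $\|a^+-c\|\lesssim\eps^4$. For a local contraction $y$ supported outside $Z$,
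\[
\langle b\Omega,yb\Omega\rangle-m^2\nu(y)=\nu\bigl(y(a-\nu(a))\bigr).
\]
By \eqref{eq:filters}, and up to errors $\lesssim\eps^4$, this equals successively $\nu(ya^+)$, $\nu(yc)=\nu(cy)$, $\nu(a^+y)$ and zero.

The GNS space factors as $\mathcal H_Z\otimes\mathcal H'$, and the operators outside $Z$ act irreducibly on $\mathcal H'$. By Kaplansky density, the reduced operators $\rho_1,\rho_2$ of $b\Omega$ and $m\Omega$ on $\mathcal H'$ satisfy $\|\rho_1-\rho_2\|_1\lesssim\eps^4$. Uhlmann's theorem \cite{Uhlmann} and the Powers--St\o rmer inequality \cite{PS} give
\[
\min_{V\text{ unitary on }\mathcal H_Z}\|b\Omega-mV\Omega\|^2
\le\|\sqrt{\rho_1}-\sqrt{\rho_2}\|_2^2
\le\|\rho_1-\rho_2\|_1\lesssim\eps^4.
\]

If $b$ is Hermitian, so is $k'=m\bigl(V^++(V^+)^\dagger\bigr)+\nu(b)$. This operator is localized, and $\|k'\|\lesssim m$ because $|\nu(b)|\le m$. By \eqref{eq:filters},
\[
k'\Omega\approx m(V-\nu(V))\Omega+\nu(b)\Omega\approx b\Omega.
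\]
Truncate $k'$ using Lemma~\ref{lem:calculus}(b).
\end{proof}

\subsection{Replacing an extensive generator}

A bound on a variance would control the replacement generator only by $\sqrt\eps$. That loss would cancel the gain of a Newton step. The next proof avoids it by using Lemma~\ref{lem:transitive} to construct a probe that detects the relevant vector at first order.

\begin{theorem}[A weak action has a weak generator]
\label{thm:generator}
Let $\nu=\omega\circ\beta$, and let $\beta^{\pm1}$ and the interaction $B$ be tame. There is $C$ with the following property. If $a_{C\ell}(\nu;B)\le\eps$, then some interaction $K$ of range $C\ell$ and strength at most $\ell^C\eps$ satisfies
\[
\nu([B,O])\approx\nu([K,O])\qquad\text{for every localized }O.
\]
\end{theorem}

\begin{proof}
Define operators localized at $(x,\ell)$ by
\[
g_x=\Phi h_x-\nu(h_x),\qquad d_x=[g_x,B],\qquad z_x=\Phi b_x-\nu(b_x)+\Psi d_x.
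\]
Both $g_x$ and $z_x$ are Hermitian, and $\|g_x\Omega\|\le\eps^4$.

We first prove the exact identity
\begin{equation}
\nu([B,O])=\sum_x\nu([z_x,O]).
\label{eq:identity}
\end{equation}
Write $O=\Phi O+[H,Y]$ with $Y=\Psi O$. Stationarity of $\nu$ gives
\[
\nu([a,\Phi O])=\nu([\Phi a,O]),\qquad \nu([a,\Psi O])=-\nu([\Psi a,O]).
\]
The first relation yields $\nu([B,\Phi O])=\sum_x\nu([\Phi b_x,O])$. The dynamics commutes with its generator, so $\ad_H=\sum_x\ad_{g_x}$. Jacobi's identity then gives
\[
\nu([B,[H,Y]])=-\sum_x\nu([d_x,Y])+\nu([H,[B,Y]])=\sum_x\nu([\Psi d_x,O]).
\]
Adding the two contributions proves \eqref{eq:identity}.

Next apply Lemma~\ref{lem:transitive} to $d_x$. The resulting unitary $V$ satisfies
\[
\|d_x\Omega\|\approx\nu(V^\dagger d_x)=\nu([V^\dagger g_x,B])-\nu([V^\dagger,B]g_x).
\]
The last term is $\lesssim\eps^4$, because $g_x$ nearly annihilates $\Omega$. By Lemma~\ref{lem:calculus}(b), $V^\dagger g_x$ is an operator of norm at most two in $\A_{x,C\ell}$, plus $\eps^2$ times a localized operator. The hypothesis therefore bounds the other term, and $\|d_x\Omega\|\lesssim\eps$. Since $\Delta^{-1}\le\ell$, the filter estimates give $\|z_x\Omega\|\lesssim\eps$.

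Finally apply the Hermitian part of Lemma~\ref{lem:transitive} to $z_x$. It gives $k_x\in\A_{x,C\ell}$ with $\|k_x\|\lesssim\eps$ and $k_x\Omega\approx z_x\Omega$. The interaction $(z_x-k_x)$ is tame. Lemma~\ref{lem:calculus}(c) and \eqref{eq:identity} prove the claim for $K=(k_x)$.
\end{proof}

\section{Exact symmetry from local response}

\subsection{Existence of the correction}

The group average of a pure state is invariant, but it is usually mixed. Theorem~\ref{thm:generator} lets us imitate that average by an automorphism.

\begin{proposition}[Quadratic improvement]
\label{prop:newton}
Let $\nu=\omega\circ\beta$ with $\beta^{\pm1}$ tame at the scale $(\ell,\eps)$. There is $C$ with the following property. If $a_{C\ell}(\nu)\le\eps$, then some interaction $A$ of range $C\ell$ and strength at most $\ell^C\eps$ satisfies
\[
a_s\bigl(\nu\circ e^{i\ad_A}\bigr)\le s^C\eps^2\qquad\text{for all }s\ge\ell.
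\]
\end{proposition}

\begin{proof}
Choose an Auerbach basis of the Lie algebra, that is, a basis of unit vectors in which the coordinates of $X$ are bounded by $|X|$. Apply Theorem~\ref{thm:generator} to each basis generator and extend linearly. For $|X|\le1$ this gives $K_X$ such that $\eps^{-1}K_X$ is tame and $\nu([Q_X,O])\approx\nu([K_X,O])$ for localized $O$.

Write $\alpha_t=\alpha_{\exp tX}$ for $|t|\le1$. These maps are tame by \eqref{eq:LR}, so
\begin{equation}
\frac d{dt}\nu(\alpha_tO)\approx i\nu([K_X,\alpha_tO])=i\nu\bigl(\alpha_t[\alpha_{-t}K_X,O]\bigr).
\label{eq:velocity}
\end{equation}
The right side is $\lesssim\eps$. Hence $\nu(\alpha_tO)-\nu(O)\lesssim\eps$ for every localized $O$. Apply this estimate to the localized operator $\eps^{-1}[\alpha_{-t}K_X,O]$, and integrate \eqref{eq:velocity}:
\[
\nu(\alpha_{\exp X}O)\approx\nu(O)+i\int_0^1\nu([\alpha_{-t}K_X,O])\,dt.
\]

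Take a Borel section of the exponential map with values in the unit ball. Average over the resulting random $X$, with $\exp X$ Haar distributed. The invariant state $\bar\nu=\int_G\nu\circ\alpha_g\,dg$ then satisfies
\[
\bar\nu(O)\approx\nu(O)+i\nu([\widetilde A,O]),\qquad
\widetilde A=\mathbb E_X\int_0^1\alpha_{\exp(-tX)}K_X\,dt.
\]
The interaction $\eps^{-1}\widetilde A$ is tame. Truncate its terms at radius $C\ell$ to obtain $A$, with $\eps^{-2}(\widetilde A-A)$ tame. Since $\|[A,[A,O]]\|\lesssim\eps^2$, Taylor's formula gives
\[
\nu(e^{i\ad_A}O)\approx\nu(O)+i\nu([A,O])\approx\bar\nu(O).
\]
Replace $O$ by $[Q_X,O]$, on which $\bar\nu$ vanishes.
\end{proof}

\begin{theorem}[Approximate local invariance implies exact dressed symmetry]
\label{thm:main}
There are constants $C,C'$, depending only on $\kappa,D,R,J$ and $\dim G$, with the following property. Let $\omega$ be a ground state with gap $\Delta$ of a finite-range Hamiltonian $H$, and let the compact connected group $G$ act as in Section~2. Suppose that $0<\tau\le\Delta^{C'}$ and
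\[
a_{C\ell}(\omega)\le\tau,\qquad \ell=\Delta^{-1}\log(1/\tau).
\]
Then there is a $(C,\ell,\tau)$-dressing $\beta$ such that
\[
\omega\circ\beta\circ\alpha_g=\omega\circ\beta\quad\text{for all }g\in G,
\qquad \disp(\beta)\le\ell^{2C}\tau.
\]
The state $\omega\circ\beta$ is a ground state with gap $\Delta$ of an interaction whose terms are $G$-invariant and have stretched-exponential tails. If $\Lambda$ is $\Z^D$ or a discrete torus and $H$, $Q_X$ and $\omega$ are translation invariant, then $\beta$ can be chosen to commute with translations.
\end{theorem}

\begin{proof}
Each $(\ell_k,\tau_k)$ is a scale. By \eqref{eq:finite}, the partial products $\beta_k^{\pm1}$ of any dressing are tame at that scale. Their tameness constant depends only on $\kappa$ and $D$, and in particular not on $k$ or $C$. Let $C\ge\max(2,D+1)$ be large enough for Proposition~\ref{prop:newton} with this tameness constant. Then choose $C'$ so that \eqref{eq:small} holds.

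We construct the factors so that $a_{\ell_{k+1}}(\omega\circ\beta_k)\le\tau_k$. For $k=0$ this is the hypothesis. Given the bound for $k$, Proposition~\ref{prop:newton} supplies $A_k$ with the required range and strength, and
\[
a_{\ell_{k+2}}(\omega\circ\beta_{k+1})\le(C^2\ell_k)^C\tau_k^2\le\tau_{k+1}.
\]
Lemma~\ref{lem:dressing} gives the limit and its displacement. For every local $O$ we obtain $\omega(\beta[Q_X,O])=0$. Local operators form a core for $\ad_{Q_X}$. Thus $\nu=\omega\circ\beta$ is invariant under every one-parameter subgroup, and hence under $G$.

The state $\nu$ satisfies \eqref{eq:gap} for $\beta^{-1}H$. Since it is invariant, it also satisfies \eqref{eq:gap} for each $\alpha_g\beta^{-1}H$. The inequality is linear in the Hamiltonian, so it holds for $\int_G\alpha_g\beta^{-1}H\,dg$. The tails of this interaction are controlled by \eqref{eq:infinite} and \eqref{eq:LR}.

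In the translation-invariant case, choose $k_0$ in the proof of Theorem~\ref{thm:generator}, and take its translates for the other $k_x$. Every other step commutes with translations.
\end{proof}

Equivalently, the original state is exactly invariant under the action $g\mapsto\beta\alpha_g\beta^{-1}$. No invariance of the probe span is required, and the error does not accumulate along words in the group.

The linear dependence on the response cannot be improved. If any automorphism $\beta$ makes $\omega$ invariant, then $\omega(\beta[Q_X,O])=0$ implies
\[
a_s(\omega)\le2J\kappa^2(s+2R)^{2D}\disp(\beta).
\]

\subsection{Uniqueness of the symmetric phase}

The correction involves choices. For on-site actions, any two admissible choices differ by an evolution that respects the symmetry at all times.

\begin{theorem}[The symmetric phase is well defined]
\label{thm:unique}
Let the action be on-site and fix $C\ge2$. There are $M$ and $C'$, depending also on $C$, such that the following holds for $\tau\le\Delta^{C'}$ and $\ell=\Delta^{-1}\log(1/\tau)$. If $\beta,\beta'$ are $(C,\ell,\tau)$-dressings and both $\omega\circ\beta$ and $\omega\circ\beta'$ are invariant, then
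\[
\omega\circ\beta=\omega\circ\beta'\circ\gamma
\]
for an $(M,\ell,\tau^{1/2})$-dressing $\gamma$ whose interaction terms are all $G$-invariant.
\end{theorem}

\begin{proof}
We join the two states by a path, and then shrink the path while moving one endpoint symmetrically. Put $L_k=M^k\ell$ and $\eps_k=\tau_k^{1/2}$, with $M\ge C$ fixed below.

\emph{The initial path.} Switch off the factors of $\beta$ in reverse order, and then switch on those of $\beta'$, spending time $2^{-i-2}$ on the $i$th factor. This gives dressings $\zeta_t$, $t\in[0,1]$, from $\beta$ to $\beta'$. They satisfy $\partial_t\zeta_t=\zeta_t\circ i\ad_{B_t}$, where $B_t$ equals $-2^{i+2}A_i$ or $2^{i+2}A_i'$.

Both $\zeta_t^{\pm1}$ and $B_t$ are tame at every scale $(L_k,\eps_k)$, with a constant independent of $k$ and $M$. To see this, fix $j$ and take the least $m\ge k$ with $(3/2)^{m-k}\ge j$. Then
\[
\eps_m\le\eps_k^j,\qquad \ell_m\le(2j)^{\log C/\log(3/2)}L_k.
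\]
For $\zeta_t^{\pm1}$, apply \eqref{eq:infinite} at level $m$. The interaction $B_t$ has either range at most $\ell_m$ or strength at most $\eps_m$.

\emph{The induction.} We construct interactions $Y_t^k$, Lipschitz in $t$, with $Y_0^k=0$ and with $Y_1^k$ invariant term by term. Both $Y_t^k$ and $\dot Y_t^k$ will have range $L_{k+1}$ and strength at most $L_k^M\eps_k$. Starting from $\nu_t^0=\omega\circ\zeta_t$ and $B_t^0=B_t$, set
\[
\nu_t^{k+1}=\nu_t^k\circ e^{-i\ad_{Y_t^k}},\qquad
B_t^{k+1}=e^{i\ad_{Y_t^k}}B_t^k-\int_0^1e^{iu\ad_{Y_t^k}}\dot Y_t^k\,du.
\]
Duhamel's formula gives $\partial_t\nu_t^k(O)=i\nu_t^k([B_t^k,O])$. The inductive claim is that, for almost every $t$,
\begin{equation}
a_{L_{k+1}}(\nu_t^k;B_t^k)\le\eps_k.
\label{eq:path}
\end{equation}
For $k=0$ it follows from the strength of $B_t$ and \eqref{eq:small}.

Unrolling the recursion expresses $B_t^k$ through $B_t$ and the $\dot Y_t^j$ with $j<k$, transported by inverses of finite dressings. Those maps are tame at $(L_k,\eps_k)$ by \eqref{eq:finite}. The $\dot Y_t^j$ have range at most $L_k$ and total strength at most one. Hence Theorem~\ref{thm:generator} applies to $(\nu_t^k,B_t^k)$ with a constant $C_1$ independent of $k$ and $M$. Fix $M=\max(C,C_1+2)$.

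\emph{The inductive step.} Drop the index $k$, and let $K_t$ be the generator given by Theorem~\ref{thm:generator}. In its proof, the admissible choices of each $k_x$ form a compact convex set. Taking the element of least Hilbert--Schmidt norm makes $K_t$ measurable in $t$. Put
\[
K=\int_0^1K_t\,dt,\qquad \bar K=\int_G\alpha_gK\,dg,\qquad
Y_t=\int_0^tK_u\,du+t(\bar K-K).
\]
An on-site action preserves supports, so $Y_t$ has the required range, strength and endpoints.

We have $\partial_t\nu_t(O)\approx i\nu_t([K_t,O])$. As in Proposition~\ref{prop:newton}, this gives $\nu_t(O)-\nu_0(O)\lesssim\eps$, and then
\[
\nu_1(O)-\nu_0(O)\approx i\nu_0([K,O]).
\]
Both endpoint states are invariant. Replacing $O$ by $\alpha_gO$ and averaging gives the same relation with $\bar K$ in place of $K$. Therefore $\nu_t([\bar K-K,O])\approx\nu_0([\bar K-K,O])\approx0$.

The maps $e^{-iu\ad_{Y_t}}$, $0\le u\le1$, are tame by \eqref{eq:finite} at level $k+1$. They change $\dot Y_t$ by $\eps^2$ times a tame interaction. With $O'=e^{-i\ad_{Y_t}}O$, we obtain
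\[
\partial_t\nu_t^{k+1}(O)\approx i\nu_t([B_t-\dot Y_t,O'])
=i\nu_t([B_t-K_t,O'])-i\nu_t([\bar K-K,O'])\approx0.
\]
The constants in this last estimate may depend on $M$. They are absorbed by \eqref{eq:small}, which gives \eqref{eq:path} for $k+1$.

By \eqref{eq:path}, $\nu_1^k(O)-\nu_0^k(O)\to0$ for local $O$, while $\nu_0^k=\omega\circ\beta$ for all $k$. The interactions $-Y_1^k$ define $\gamma$.
\end{proof}

Any invariant of symmetric gapped states that is unchanged by symmetric quasi-local evolution therefore extends to the approximately symmetric states covered by both theorems. One evaluates it on any admissible correction.

\section{Certification from finite measurements}

Let $\Lambda$ be $\Z^D$ or a discrete torus with the maximum metric, and let $H$, $Q_X$ and $\omega$ be translation invariant. For a box $\Gamma$, write $Q_{X,\Gamma}$ for the sum of the terms of $Q_X$ indexed by $\Gamma$. The charge variance per site is
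\[
v=\sup_{|X|\le1}\limsup_\Gamma\frac{\Var_\omega(Q_{X,\Gamma})}{|\Gamma|}.
\]
Here $\Gamma$ runs through growing cubes, or equals the whole torus. Thus $4v$ is the physical quantum Fisher information per site. Translation invariance removes the growth of the probe radius.

\begin{proposition}[A fixed ball suffices]
\label{prop:TI}
Let $C$ be as in Theorem~\ref{thm:main}. There is $C''$ such that the following holds in the translation-invariant setting. Let $0<\eta\le\Delta^{C''}$, and suppose that $v\le\eta$ or $a_{3R}(\omega)\le\eta$. For an on-site action, $a_R(\omega)\le\eta$ suffices. Then a translation-invariant dressing $\beta$ makes $\omega$ exactly invariant, with
\[
\disp(\beta)\le\eta^{1/2}\bigl(\Delta^{-1}\log(1/\eta)\bigr)^{3C}.
\]
\end{proposition}

\begin{proof}
For Hermitian local $Y$, stationarity and \eqref{eq:gap} give
\begin{equation}
2\Delta\Var_\omega(Y)\le\omega([Y,[H,Y]]).
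\label{eq:poincare}
\end{equation}
For $Y=Q_{X,\Gamma}$, the right side is $|\Gamma|\,\omega([Q_X,[h_0,Q_X]])$ up to boundary terms $o(|\Gamma|)$, which are absent on a torus. The operator $[h_0,Q_X]$ has bounded norm and lies in $\A_{0,3R}$, or in $\A_{0,R}$ for an on-site action. Each hypothesis therefore gives $v\le c\eta/\Delta$.

Now let $O\in\A_{0,s}$ be a Hermitian contraction, and let $O_\Gamma$ be the sum of its translates over $\Gamma$. Counting overlapping supports in \eqref{eq:poincare} gives
\begin{equation}
\Var_\omega(O_\Gamma)\le c\,s^{2D}|\Gamma|/\Delta.
\label{eq:variance}
\end{equation}
Also $\omega([Q_{X,\Gamma},O_\Gamma])=|\Gamma|\,\omega([Q_X,O])$ up to boundary terms. The uncertainty inequality $|\omega([Y,Y'])|^2\le4\Var_\omega(Y)\Var_\omega(Y')$ yields
\[
a_s(\omega)\le c\,s^D\eta^{1/2}/\Delta\qquad(s\ge1).
\]
For large $C''$, Theorem~\ref{thm:main} applies with $\tau=\eta^{1/2}(\Delta^{-1}\log(1/\eta))^{D+1}$.
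\end{proof}

The group itself can be inferred from the data. Consider a torus of $n$ sites, each of dimension $q$, and let $\rho$ be the marginal on $\Lambda_{0,R}$. Measure every site of $N\ge1$ copies with a fixed informationally complete measurement. Let $\widehat\rho$ be the unbiased linear estimate of $\rho$, averaged over copies and translations. On traceless Hermitian $q\times q$ matrices, with the Hilbert--Schmidt norm, define the empirical Lie covariance
\[
\widehat{\mathbf M}(L)=\|[L^{\mathrm{tot}},\widehat\rho\,]\|_2^2,
\]
where $L^{\mathrm{tot}}$ is the sum of the copies of $L$ on the sites of the ball.

\begin{corollary}[From a noisy tangent space to an exact symmetry]
\label{cor:measure}
Let $\omega$ be the ground state, with gap $\Delta$, of a translation-invariant $H$ on the torus. There are $c,C_2,\theta>0$, depending only on $D,R,q$ and the measurement, such that the following holds with probability at least $1-\delta$. Suppose that $\widehat{\mathbf M}$ has $k$ eigenvalues at most $t^2$, where
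\[
\sqrt{\frac{c}{\Delta nN\delta}}\le t\le\Delta^{C_2}.
\]
Then the data determine a closed connected group $G\le SU(q)$ with $k$ orthonormal generators within $ct^\theta$ of the corresponding eigenvectors. A translation-invariant dressing makes $\omega$ exactly invariant under the on-site action of $G$, with the bound of Proposition~\ref{prop:TI} for $\eta=ct^\theta$.
\end{corollary}

\begin{proof}
On one copy, a real coordinate of $\widehat\rho$ is an average of bounded functions $f_x$ of the outcomes in $\Lambda_{x,R}$. Each $f_x$ estimates a translate $O_x$ of a fixed observable. For disjoint balls, the covariance of $f_x$ and $f_y$ equals that of $O_x$ and $O_y$. Hence $\Var(\sum_xf_x)\le\Var_\omega(\sum_xO_x)+cn$. By \eqref{eq:variance} and Markov's inequality, $\|\widehat\rho-\rho\|_2^2\le c/(\Delta nN\delta)$ with probability at least $1-\delta$.

Consider the compact semialgebraic set of density matrices $\sigma$ on the ball, paired with orthonormal frames $(L_1,\ldots,L_k)$. On it define $f=\sum_i\|[L_i^{\mathrm{tot}},\sigma]\|_2^2$. This polynomial vanishes when $\sigma$ is maximally mixed. The \L ojasiewicz inequality \cite{BCR} bounds the distance to its zero set by $cf^{\theta/2}$, for some $\theta\in(0,1]$.

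Evaluate $f$ at the empirical eigenvectors and the density matrix nearest to $\widehat\rho$. There $f\le ct^2$, so a nearest zero $(\sigma,L_1',\ldots,L_k')$ lies within $ct^\theta$. Let $G$ be the identity component of the stabilizer of $\sigma$ in $SU(q)$. Its generators include the $L_i'$.

The stabilizers in a finite-dimensional representation of a compact Lie group fall into finitely many conjugacy classes \cite{Bredon}. Thus $J$ is bounded in terms of $D,R,q$. Since the generators of $G$ commute with $\sigma$, we have $a_R(\omega)\le c\|\rho-\sigma\|_1\le ct^\theta$. Apply Proposition~\ref{prop:TI}.
\end{proof}

The range of $t$ is nonempty once $nN\delta$ exceeds a fixed power of $1/\Delta$. For a large torus, $N=1$ is enough. The gap is an assumption of this certificate, and the measurements do not verify it.

\section{Worked example: disconnected groups on a thin torus}
\label{sec:example}

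Connectedness allowed us to integrate a small response along a path in $G$. A discrete transformation can instead change a loop observable that no small ball detects.

\begin{theorem}[Connectedness is necessary]
\label{thm:disconnected}
For every disconnected compact Lie group $G$, there are $\Delta>0$ and a representation on one site with the following property. For every integer $s\ge1$ and every $\tau>0$, some translation-invariant Hamiltonian of range one and strength at most one, on a two-dimensional torus, has a unique ground state $\omega$ with gap $\Delta$ such that:
\begin{enumerate}
\item[(a)] $|\omega(\alpha_gO)-\omega(O)|\le\tau\|O\|$ for all $g\in G$, $x\in\Lambda$ and $O\in\A_{x,s}$, and the identity component of $G$ acts trivially;
\item[(b)] every automorphism $\beta$ for which $\omega\circ\beta$ is invariant has $\disp(\beta)\ge1/(2s+5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
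Put $L=2s+5$ and take $N\ge L$. Place qubits on the edges of $\Z_N\times\Z_L$, and call the short direction vertical. Perturb the toric code \cite{Kitaev03}, whose star terms are products of $X$ and whose plaquette terms are products of $Z$, by
\[
-\eta\sum_{e\text{ vertical}}Z_e-\eta\sum_{e\text{ horizontal}}X_e,\qquad |\eta|L\le1/4.
\]
As in \cite{YKW}, the model splits into Ising rings. There is one ring $c$ for each column of stars and one for each column of plaquettes:
\[
H_c=-\sum_{y\in\Z_L}S_y-\eta\sum_{y\in\Z_L}T_y.
\]
The $S_y$ are the stabilizers of the column. The field term $T_y$ anticommutes with $S_y$ and $S_{y+1}$, and all other pairs of terms commute. In particular, the algebras of different rings commute. The loops $w_c=\prod_yT_y$ commute with every term. The parity $\prod_yS_y$ equals the product of the loops of the two neighboring rings.

At fixed parity and fixed $w_c$, the algebra of a ring is a full matrix algebra of size $2^{L-1}$. At parity $+1$, $H_c$ has a simple lowest eigenvalue $e_{w_c}(\eta)$ within $1/4$ of $-L$. We call these two levels low. All other eigenvalues are at least $-L+7/4$.

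For $\eta>0$ and $w_c=1$, the matrix of $H_c$ in a suitable stabilizer basis is irreducible with nonpositive off-diagonal entries. For $w_c=-1$ some of these entries change sign, with product $-1$ around the cycle $T_1\cdots T_L$. The strict Perron--Frobenius comparison gives $e_+(\eta)<e_-(\eta)$. Since $L$ is odd, $e_\pm(-\eta)=e_\mp(\eta)$.

If all rings are low, all parities equal $+1$. The loops then take one value $w$ on star columns and one value $w'$ on plaquette columns. Each of these four sectors has dimension one at $\eta=0$, and hence for all allowed $\eta$ by continuity. Its energy is $N(e_w+e_{w'})$. A ring that is not low costs at least $3/2$. For $\eta\ne0$ and $N\ge|e_+-e_-|^{-1}$, the ground state is therefore unique, has gap at least one, and has all loops equal to $\operatorname{sgn}\eta$.

In the algebra of each ring, choose a unitary that carries the low projection at $0$ to the low projection at $\eta$. It can be chosen to tend to the identity as $\eta\to0$, independently of $N$. These unitaries commute, and their product carries a toric code state to the ground state. Only $O(s)$ of them meet a given ball of radius $s$. Such a ball lies in a disc, so all code states agree on it. The ground states at $\eta$ and $-\eta$ thus have marginals on that ball whose distance tends to zero with $\eta$, uniformly in $N$.

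Let $F$ be the component group of $G$. Take one layer for each element of $F$, and let $G$ permute the layers by left multiplication. Each site holds two edges of every layer. Use the field $-\eta$ in one layer and $\eta>0$ in the others, and divide the Hamiltonian by $4|F|$. Choosing $\eta$ small and then $N$ large gives (a), with $\Delta=1/(4|F|)$.

A loop $w_c$ in the exceptional layer is supported on $L$ sites. It has $\omega(w_c)=-1$, whereas $\omega(\alpha_gw_c)=1$ for $g$ outside the identity component. If $\omega(\beta w_c)=\omega(\beta\alpha_gw_c)$, then $2\le2L\disp(\beta)$. This proves (b).
\end{proof}

With $s$ of order $\log(1/\tau)$, this rules out the bound of Theorem~\ref{thm:main}, even when every group element is tested. With $s$ fixed, it rules out any bound that tends to zero with the local discrepancy.

\section{Conclusion}

For gapped ground states of finite-range spin systems, a small enough local response to a compact connected group implies an exact symmetry after a small quasi-local correction. The tolerance is a power of the gap and does not shrink with the system. For on-site actions, the state also determines the symmetric phase of the correction. A model that imposes the group exactly can therefore represent a gapped state with nearly the same local expectations. Among compact Lie groups, connectedness is precisely the condition under which this guarantee holds for all on-site actions in all dimensions.

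We have proved that the dressing exists, but have not given an efficient procedure for learning it. The powers of $\Delta$ have not been optimized. It also remains to identify the weakest additional condition on the state under which discrete symmetries can be certified.

\begin{thebibliography}{99}\small
\bibitem{Chen} Z. Chen, Symmetry discovery in quantum learning: observable-level and task-level inference from finite measurements, arXiv:2610.00157.
\bibitem{BGW} A. Bouland, T. Giurgic\u{a}-Tiron, J. Wright, The state hidden subgroup problem and an efficient algorithm for locating unentanglement, STOC 2025.
\bibitem{HEC} M. Hinsche, J. Eisert, J. Carrasco, The abelian state hidden subgroup problem: learning stabilizer groups and beyond, arXiv:2505.15770.
\bibitem{HS} I. Holt, S. Subramanian, Learning quantum symmetries, arXiv:2609.38085.
\bibitem{Yan} H. Yan, Strong symmetry from two-point correlations, arXiv:2609.23591.
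\bibitem{CF} C. T. Chubb, S. T. Flammia, Approximate symmetries of Hamiltonians, arXiv:1608.02600.
\bibitem{HW} M. B. Hastings, X.-G. Wen, Quasiadiabatic continuation of quantum states, Phys. Rev. B 72, 045141 (2005).
\bibitem{BMNS} S. Bachmann, S. Michalakis, B. Nachtergaele, R. Sims, Automorphic equivalence within gapped phases of quantum lattice systems, Commun. Math. Phys. 309, 835 (2012).
\bibitem{BHM} S. Bravyi, M. B. Hastings, S. Michalakis, Topological quantum order: stability under local perturbations, J. Math. Phys. 51, 093512 (2010).
\bibitem{MZ} S. Michalakis, J. P. Zwolak, Stability of frustration-free Hamiltonians, Commun. Math. Phys. 322, 277 (2013).
\bibitem{ADHH} D. Abanin, W. De Roeck, W. W. Ho, F. Huveneers, A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems, Commun. Math. Phys. 354, 809 (2017).
\bibitem{YL} C. Yin, A. Lucas, Prethermalization and the local robustness of gapped systems, arXiv:2209.11242.
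\bibitem{Kitaev06} A. Kitaev, Anyons in an exactly solved model and beyond, Ann. Phys. 321, 2 (2006), Appendix D.
\bibitem{BBDF} S. Bachmann, A. Bols, W. De Roeck, M. Fraas, A many-body index for quantum charge transport, Commun. Math. Phys. 375, 1249 (2020).
\bibitem{KS} A. Kapustin, N. Sopenko, Local Noether theorem for quantum lattice systems and topological invariants of gapped states, arXiv:2201.01327.
\bibitem{Kadison} R. V. Kadison, Irreducible operator algebras, Proc. Natl. Acad. Sci. USA 43, 273 (1957).
\bibitem{HK} M. B. Hastings, T. Koma, Spectral gap and exponential decay of correlations, Commun. Math. Phys. 265, 781 (2006).
\bibitem{Uhlmann} A. Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, Rep. Math. Phys. 9, 273 (1976).
\bibitem{GKR} K. Grove, H. Karcher, E. A. Ruh, Group actions and curvature, Invent. Math. 23, 31 (1974).
\bibitem{BR} O. Bratteli, D. W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 2}, Springer (1997).
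\bibitem{Tasaki} H. Tasaki, The Lieb--Schultz--Mattis theorem: a topological point of view, arXiv:2202.06243.
\bibitem{NSY} B. Nachtergaele, R. Sims, A. Young, Quasi-locality bounds for quantum lattice systems I, J. Math. Phys. 60, 061101 (2019).
\bibitem{PS} R. T. Powers, E. St\o rmer, Free states of the canonical anticommutation relations, Commun. Math. Phys. 16, 1 (1970).
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer (1998), Section 2.6.
\bibitem{Bredon} G. E. Bredon, \emph{Introduction to Compact Transformation Groups}, Academic Press (1972), Chapter IV.
\bibitem{Kitaev03} A. Kitaev, Fault-tolerant quantum computation by anyons, Ann. Phys. 303, 2 (2003).
\bibitem{YKW} J. Yu, S.-P. Kou, X.-G. Wen, Topological quantum phase transition in the transverse Wen-plaquette model, EPL 84, 17004 (2008).
\end{thebibliography}

\end{document}
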